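# Bounding the log-likelihood of positive evidence within a logarithmic factor in bounded-depth noisy-OR networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive upper and lower bounds on marginal probabilities in noisy-OR networks whose accuracy is guaranteed for all parameter values. Suppose there are $h$ levels of hidden variables and at most $d$ positive findings below any hidden variable. The logarithms of our bounds then agree within a factor $h(\ln d+\ln(2+\ln d)+4)$, up to a small additive tolerance. The evidence may be arbitrary in two-level networks; in deeper networks, negative findings are allowed only directly below the top level. The algorithm is randomized and takes polynomial time for fixed $h$. For two-level networks the factor is optimal up to an additive $O(\ln\ln d)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and a deterministic method attains $(1+o(1))\ln d$ when the positive findings are sufficiently rare. We also obtain a logarithmic factor for two-level sigmoid networks with sign-consistent, polynomially bounded weights.

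## 1 INTRODUCTION

The noisy-OR function (Pearl, 1988) and the logistic sigmoid (Neal, 1992) make it possible to specify densely connected belief networks with one parameter per link. They do not make inference easy. In diagnostic models such as QMR (Shwe et al., 1991), exact calculation of the likelihood is often out of reach, and approximate inference in belief networks is NP-hard in general (Dagum & Luby, 1993).

Jaakkola and Jordan (1996) responded by enclosing the likelihood between two variational bounds. They derived upper bounds for two-level sigmoid and noisy-OR networks, and extended the mean field lower bound of Saul et al. (1996) to noisy-OR networks. Their upper bounds stop at two levels, and the accuracy of both bounds was assessed only by experiment, through the ratio of the logarithm of a bound to the log-likelihood. We keep this measure. Bounds $L$ and $U$ on the probability of evidence $\mathcal E$ have *ratio* $R$ and *tolerance* $\epsilon$ if

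$$e^{-\epsilon}U^{R}\le L\le P(\mathcal E)\le U. \tag{1}$$

In the worst case each of the two variational noisy-OR bounds is off by an unbounded ratio (appendix C).

Most later guarantees assume weak interactions. Kearns and Saul (1998, 1999) proved convergence rates for layered networks whose weights are inversely proportional to the number of parents. Ng and Jordan (2000) gave rates in a similar regime, including for the QMR algorithm of Jaakkola and Jordan (1999). Gibbs sampling mixes rapidly when the log-posterior has a small Hessian (Anari et al., 2024). For arbitrary noisy-OR parameters, the probability of a *single* positive finding can be approximated at any depth (Feng & Guo, 2024). Djolonga et al. (2018) approximate the log-partition function of certain nonnegative submodular objectives within a constant factor, but that factor does not survive the shift that turns such a quantity into a log-probability. For many findings and arbitrary parameters, the best general ratio we can extract from earlier results is linear in $d$, the largest number of positive findings below a hidden variable; see eq. (4).

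We replace this linear dependence by a logarithmic one, and do so beyond two levels. With $h$ hidden levels, a randomized algorithm achieves $R=h(\ln d+\ln(2+\ln d)+4)$, in polynomial time for fixed $h$. There is no assumption on the priors, leaks, link probabilities or numbers of parents. Negative findings must lie directly below the top level, which is automatic in two-level networks. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this condition on the evidence cannot be dropped, and the leading term for $h=1$ cannot be improved. For two-level networks whose positive findings each have probability at most $1/2$, we also give deterministic bounds. Replacing either of our bounds by a tighter variational one preserves (1), so the methods can be used together.

Our lower bound comes from annealed importance sampling (Jarzynski, 1997; Crooks, 1998; Neal, 2001). Its transitions are themselves annealing runs, as in Nilmeier et al. (2011). The chains need not mix. We use only that they become *locally stationary*, an idea we take from Liu et al. (2024). The main new step is an inequality that turns a locally stationary distribution into an *upper* bound on the likelihood; its proof uses a sequential coupling in the manner of Marton (1996). The scheme is a counting analogue of greedy submodular covering (Wolsey, 1982) and of the depth-dependent algorithms for directed Steiner trees (Charikar et al., 1999; Rothvoss, 2011). Those methods find one good explanation of the evidence, whereas the likelihood sums over all of them.

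Section 2 develops the bounds for noisy-OR networks and establishes their accuracy and limits. Section 3 treats sigmoid networks, and section 4 lists open problems.

## 2 NOISY-OR NETWORKS

A noisy-OR network is a directed acyclic graph of binary variables with

$$P(S_i=0\mid \mathrm{pa}[i])=(1-q_{i0})\prod_{j\in\mathrm{pa}[i]}(1-q_{ij})^{S_j}. \tag{2}$$

The parameters are rational, and $N$ denotes the length of the input in bits. An observed variable is a positive or negative *finding* according to whether its value is 1 or 0. The other variables are *hidden*. Let $h$ be the largest number of nodes on a directed path of hidden variables, and let $d$ be the largest number of positive findings among the descendants of a hidden variable. We take $h,d\ge1$.

The evidence is *admissible* if no hidden parent of a negative finding has a hidden parent of its own. This covers all evidence in two-level networks and all positive evidence in any network.

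**Theorem 1.** *Given a noisy-OR network, admissible evidence and $\epsilon,\beta\in(0,1/2)$, a randomized algorithm running in time $(N/\epsilon)^{O(h^2)}\ln(1/\beta)$ returns $L$ and $U$ that, with probability at least $1-\beta$, satisfy (1) with*

$$R=h\,\big(\ln d+\ln(2+\ln d)+4\big).$$

We first simplify the problem. Observed parents can be absorbed into the leaks $q_{i0}$ of their children, and findings without hidden parents contribute constants. By (2) and admissibility, each negative finding factorizes over variables with independent priors and can be absorbed into those priors. Therefore

$$P(\mathcal E)=P_0\,e^{-\Phi},\qquad e^{-\Phi}=E\prod_{i=1}^m w_i. \tag{3}$$

Here $P_0\le1$ is known exactly, $w_i$ is the probability that the $i$th remaining positive finding is on given its parents, and the expectation is over a noisy-OR network of hidden variables.

Put $\pi_i=Ew_i$. The cases $m=0$, $P_0=0$ and $\pi_i=0$ are easily recognized and solved exactly, so we exclude them. With $\sigma=\sum_i\ln(1/\pi_i)$, two classical correlation inequalities give (appendix A)

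$$\sigma/d\le\Phi\le\sigma. \tag{4}$$

We represent the hidden network by a random graph $H$ with node set $V$. Add a root $r$ and represent each leak by an edge from $r$. Declare every edge $e$ open independently with its probability $p_e$. The hidden variables that are on are those reached from $r$ along open edges. The *height* of $H$, meaning the length of its longest path from the root, is at most $h$.

Edges with $p_e=0$ are deleted and edges with $p_e=1$ are permanently open. We number the remaining *random* edges $1,\dots,n$ so that their tails appear in topological order. A configuration $y\in\{0,1\}^n$ has prior probability $P(y)$ and reached set $\Gamma(y)$. For a set function $F$ on $V$ we write

$$F(y)=F(\Gamma(y)),\qquad \Lambda(F)=\ln\sum_y P(y)e^{F(y)}. \tag{5}$$

Sections 2.1 and 2.2 bound $\Lambda(F)$ for any rooted acyclic graph and any nondecreasing submodular $F$. Submodularity means that the gain from adding nodes to a set can only decrease as that set grows. We write $g(x)=1/(1+e^{-x})$ and $b_e=\ln(p_e/(1-p_e))$, and $\mathrm{kl}$ denotes the Kullback-Leibler divergence between Bernoulli distributions.

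### 2.1 UPPER BOUND FOR NOISY-OR NETWORK

Our strategy is to show that a distribution on configurations has a large expected value of $F$ if it opens each edge about as often as the gain from that edge warrants.

To define the gain, fix a configuration $y$ and a random edge $e=(v,u)$, and let $\Gamma_e$ be the reached set when $e$ is closed. Suppose that $v\in\Gamma_e$ and $u\notin\Gamma_e$. Delete $\Gamma_e$ from $H$, and let $H_e$ be the subgraph induced by $u$ and its descendants in what remains. We take $u$ as its root and equip it with the function

$$G_e(A)=F(\Gamma_e\cup A)-F(\Gamma_e).$$

This function is nonnegative, nondecreasing and submodular, and $H_e$ has smaller height than $H$. In all other cases the state of $e$ does not affect the reached set, and we let $H_e$ be a single node with $G_e=0$. The *gain* of $e$ is $\Delta_e(y)=\Lambda(G_e)$, evaluated in $H_e$.

**Lemma 1.** *Let $Y$ be any random configuration and let $\zeta\ge0$. For each random edge $e$, let $W_e\in[0,M]$ be a random variable with $E[W_e\mid Y]\ge\Delta_e(Y)-\zeta$ whenever $Y_e=0$. Put*

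$$\eta_e=E\,\big|\Pr(Y_e=1\mid Y_{<e},W_e)-g(b_e+W_e)\big|.$$

*Then*

$$\Lambda(F)\le EF(Y)+\sum_{e=1}^n(\zeta+3M\eta_e). \tag{6}$$

*Proof.* Let $\nu(y)\propto P(y)e^{F(y)}$. We couple $Y$ to a sample $Y'$ of $\nu$ and pass from one to the other an edge at a time.

*The coupling.* Draw $Y$, and then generate $Y'_1,\dots,Y'_n$ in order. At the edge $e=(v,u)$, let $q=\Pr(Y_e=1\mid Y_{<e})$, and let $\nu_e$ be the probability under $\nu$ that $e$ is open given the prefix $Y'_{<e}$. Whether $v\in\Gamma(Y)$ is determined by $Y_{<e}$.

- If $v\notin\Gamma(Y)$, set $Y'_e=1$ with probability $\nu_e$, using independent randomness.
- If $v\in\Gamma(Y)$, set $Y'_e=1$ with probability $(\nu_e-q)_+/(1-q)$ when $Y_e=0$, and with probability $\min(\nu_e,q)/q$ when $Y_e=1$.

The prefix $Y'_{<e}$ depends on $Y$ only through $Y_{<e}$. Given $Y_{<e}$, it is therefore independent of the rest of $Y$. In both cases $Y'_e=1$ has probability $\nu_e$ given the two prefixes, so $Y'$ has law $\nu$. The chain rule for divergence gives

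$$\Lambda(F)=EF(Y')-\sum_e E\,\mathrm{kl}(\nu_e\|p_e). \tag{7}$$

*The interpolation.* For $0\le k\le n$, define a configuration $Z^k$ by the following table. "Fresh" means drawn independently from the prior.

| | $e\le k$ | $e>k$ |
|---|---|---|
| tail of $e$ in $\Gamma(Y)$ | $\max(Y_e,Y'_e)$ | $Y_e$ |
| tail of $e$ not in $\Gamma(Y)$ | $Y'_e$ | fresh |

Let $\Psi_k=\ln E\,e^{F(Z^k)}$, where the average is over the fresh edges only. Then $\Psi_0=F(Y)$, since no fresh edge can be reached. Also $\Psi_n\ge F(Y')$ by monotonicity. In view of (7), it suffices to prove

$$E[\Psi_e-\Psi_{e-1}]\le E\,\mathrm{kl}(\nu_e\|p_e)+\zeta+3M\eta_e. \tag{8}$$

*An edge whose tail is not reached.* Fix $Y$ and $Y'_{<e}$, and let $\psi_0,\psi_1$ be the values of $\Psi_e$ for $Y'_e=0,1$. Jensen's inequality gives

$$\Psi_{e-1}=\ln\big(p_ee^{\psi_1}+(1-p_e)e^{\psi_0}\big)\ge\nu_e\psi_1+(1-\nu_e)\psi_0-\mathrm{kl}(\nu_e\|p_e).$$

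The expected increment is thus at most $\mathrm{kl}(\nu_e\|p_e)$.

*An edge whose tail is reached.* Now $\Psi$ changes only if $Y_e=0$ and $Y'_e=1$. In that case let $B=\Gamma(Z^{e-1})$, which contains $\Gamma(Y)=\Gamma_e$. Opening $e$ adds the set $B'$ of nodes reached from $u$ by open paths avoiding $B$; this set is empty if $u\in B$. By submodularity, $F(B\cup B')-F(B)\le G_e(B')$.

The event that $B$ equals a given set depends only on edges with tails in that set. The random edges that determine $B'$ have tails outside $B$ and come after $e$. They are therefore fresh, and remain so when we condition on $B$. Hence $B'$ is stochastically dominated by the reached set of $H_e$, and $E[e^{G_e(B')}\mid B]\le e^{\Delta_e(Y)}$. It follows that $\Psi_e-\Psi_{e-1}\le\Delta_e(Y)$.

From here on, condition on the two prefixes, and let $\eta$ be the conditional version of $\eta_e$. We may assume $q<1$. The expected increment is at most

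$$(\nu_e-q)_+\,E[\Delta_e(Y)\mid Y_e=0]\le\zeta+\frac{(\nu_e-q)_+}{1-q}\,E[(1-Y_e)W_e]. \tag{9}$$

Put $s=g(b_e+W_e)$, $a=E[1-s]$ and $\bar w=E[(1-s)W_e]/a\in[0,M]$. By the definition of $\eta$,

$$|1-q-a|\le\eta,\qquad E[(1-Y_e)W_e]\le a\bar w+M\eta\le(1-q)\bar w+2M\eta.$$

Jensen's inequality gives $1-a=E[(1-s)e^{b_e+W_e}]\ge ae^{b_e+\bar w}$. Thus $\bar q=g(b_e+\bar w)$ satisfies $\bar q\le1-a\le q+\eta$, and (9) is at most

$$\zeta+(\nu_e-\bar q)_+\,\bar w+3M\eta.$$

Finally, $\mathrm{kl}(\cdot\|p_e)$ is convex and nonnegative, and its derivative at $\bar q$ is $\bar w$. So $(\nu_e-\bar q)_+\bar w\le\mathrm{kl}(\nu_e\|p_e)$. Averaging over the prefixes proves (8). ∎

### 2.2 LOWER BOUND FOR NOISY-OR NETWORK

We now construct a lower bound whose intermediate distributions satisfy the hypothesis of Lemma 1.

An *annealer* for $(H,F)$ has a finite set of trajectories $\omega$. Each trajectory has an end configuration $y(\omega)$ and a weight $W(\omega)\in[\min_yF(y),\max_yF(y)]$. There is a forward distribution $\mathrm{Fw}(\omega)$ and, for each $y$, a backward distribution $\mathrm{Bw}(\omega\mid y)$ on the trajectories that end at $y$. These must satisfy

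$$\mathrm{Fw}(\omega)\,e^{W(\omega)}=P(y)\,e^{F(y)}\,\mathrm{Bw}(\omega\mid y),\qquad y=y(\omega). \tag{10}$$

Summing over $\omega$ and applying Jensen's inequality gives the lower bound $EW\le\Lambda(F)$, where the expectation is under $\mathrm{Fw}$.

**Lemma 2.** *Let $H$ have height at most $h$, where $h\ge1$. Suppose $F(V)-F(\{r\})\le M$ and $\delta\in(0,1)$. There is an annealer with*

$$\int_0^1\frac ht\,\Lambda\Big(\frac{tF}{h}\Big)\,dt-\delta M\le EW\le\Lambda(F). \tag{11}$$

*A forward or backward trajectory and its weight can be generated with $((2+M)/\delta)^{O(h)}(2+hn)^{O(h^2)}$ graph searches, coin flips and evaluations of $F$.*

*Proof.* Call the integrand $\varphi(t)$. It is nondecreasing, because $t\mapsto\Lambda(tF)$ is convex and vanishes at zero. If $F\ge0$, then $\varphi\ge0$, and keeping only the range $t\ge h/(h+1)$ in (11) gives

$$EW\ge\Lambda\big(F/(h+1)\big)-\delta M. \tag{12}$$

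A graph with no random edges has a trivial annealer whose weight is $F$ of the reached set. It satisfies (11), and for $F\ge0$ it satisfies (12) even with $h=0$. We now assume $n\ge1$ and use induction on $h$.

*The trajectories.* Put

$$K=\lceil18(1+M)h^2n^2/\delta^2\rceil,\qquad \delta'=\frac{\delta}{2hn},\qquad t_k=\frac kK,\qquad P_k\propto Pe^{t_kF}.$$

We define below a transition kernel $T_k$ that is reversible for $P_k$. A forward trajectory starts from $y^0\sim P$ and draws $y^k\sim T_k(y^{k-1},\cdot)$ for $k=1,\dots,K$. A backward trajectory starts from $y^K$ and applies the kernels in the opposite order. The weight is

$$W=\frac1K\sum_{k=1}^KF(y^{k-1}).$$

Multiplying the $K$ detailed balance equations along a trajectory gives (10).

*The transitions.* The kernel $T_k$ chooses a random edge $e$ uniformly. It then updates $y_e$ together with the states $x$ of the random edges of $H_e$.

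The set $\Gamma_e$ does not change when $y_e$ or $x$ changes. The configurations are therefore partitioned into classes, within each of which only $(y_e,x)$ varies. The class determines $y_{<e}$, and within it $F(y)=F(\Gamma_e)+y_eG_e(x)$.

Take the annealer for $(H_e,t_kG_e)$ with parameters $h-1$, $t_kM$ and $\delta'$. The update has two steps.

1. Draw a trajectory $\omega$ of this annealer, forward if $y_e=0$ and backward from $x$ if $y_e=1$. Let $W_e\in[0,t_kM]$ be its weight.
2. With probability $g(b_e+W_e)$, open $e$ and set $x$ to the end configuration of $\omega$. Otherwise close $e$ and draw $x$ from its prior.

Suppose that $y\sim P_k$. By (10), the law of $(y_e,x,\omega)$ within a class after step 1 is proportional to

$$(1-p_e)P(x)\,\mathrm{Fw}(\omega)\ \ \text{ if }y_e=0,\qquad p_e\,e^{W_e}\,\mathrm{Fw}(\omega)\,\mathbf 1[\omega\text{ ends at }x]\ \ \text{ if }y_e=1.$$

Step 2 draws $(y_e,x)$ from exactly this law conditioned on the class and $\omega$. The old and new configurations are thus exchangeable, which proves reversibility.

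*Local stationarity.* Let $Q_k$ be the forward law of $y^k$, and put

$$D_k=\mathrm{KL}(Q_{k-1}\|P_k)-\mathrm{KL}(Q_k\|P_k).$$

From the definition of $P_k$,

$$\mathrm{KL}(Q_{k-1}\|P_k)-\mathrm{KL}(Q_{k-1}\|P_{k-1})=\Lambda(t_kF)-\Lambda(t_{k-1}F)-EF(y^{k-1})/K.$$

Summing over $k$ gives

$$\sum_kD_k=\Lambda(F)-EW-\mathrm{KL}(Q_K\|P_K)\le M. \tag{13}$$

Let $\eta_{k,e}$ be the quantity in Lemma 1 for $Y=y^{k-1}$ and the weight $W_e$ of step 1. Adjoining $\omega$ to both $Q_{k-1}$ and $P_k$ leaves their divergence unchanged. By the chain rule, this divergence is the sum of two parts: the divergence of the pair (class, $\omega$), and the conditional divergence of the configuration given that pair.

After step 2, the divergence from $P_k$ is at most the first part. The second part is at least the conditional divergence of the bit $y_e$. Since the pair determines $(Y_{<e},W_e)$, Pinsker's and Jensen's inequalities show that this is at least $2\eta_{k,e}^2$. Convexity of divergence now gives $D_k\ge\frac2n\sum_e\eta_{k,e}^2$. By (13) and the Cauchy-Schwarz inequality,

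$$\frac1K\sum_{k,e}\eta_{k,e}\le n\sqrt{\frac M{2K}}\le\frac{\delta}{6h}. \tag{14}$$

*Applying the upper bound.* When $Y_e=0$, the inner trajectory is drawn forward. The inductive form of (12) then gives $E[W_e\mid Y]\ge\Lambda(t_kG_e/h)-\delta't_kM$. This is the hypothesis of Lemma 1 for the function $t_kF/h$, with $\zeta=\delta't_kM$ and weights bounded by $t_kM$. Multiplying (6) by $h/t_k$, we obtain

$$\varphi(t_k)\le EF(y^{k-1})+hn\delta'M+3hM\sum_e\eta_{k,e}.$$

Now average over $k$. The average of the left side is at least $\int_0^1\varphi$, since $\varphi$ is nondecreasing. By (14), the average of the right side is at most $EW+\delta M$. This proves (11).

Each transition generates one inner trajectory. The recursion has depth at most $h$, and at depth $l$ the accuracy parameter is at least $\delta/(2hn)^l$. Multiplying the values of $K$ over the levels gives the operation count. ∎

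### 2.3 ACCURACY OF THE BOUNDS

It remains to choose $F$. The natural choice $\sum_i\ln w_i$ may be unbounded, so we give each positive finding an additional leak $\ell_i\in(0,1)$:

$$F=\sum_{i=1}^m\ln\big(\ell_i+(1-\ell_i)w_i\big). \tag{15}$$

This function is nonpositive, nondecreasing and submodular. If $\ell_i\le\pi_i/c$ for all $i$, then

$$-\Lambda(F)\le\Phi\le-\Lambda(F)+\sigma/c,\qquad -E_PF\le\sum_i(1-\pi_i)\ln(1/\ell_i). \tag{16}$$

These facts are proved in appendix A.

*Proof of Theorem 1.* Feng and Guo (2024) give a fully polynomial randomized approximation scheme for the probability that one node reaches another in a directed acyclic graph with independent edges. Each $\pi_i$ is such a probability. Put $\lambda=2+\ln d$. With failure probability at most $\beta/2$, we can therefore choose

$$\frac{\pi_i}{2d\lambda}\le\ell_i\le\frac{\pi_i}{d\lambda}\qquad\text{for all }i.$$

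In a two-level network the $\pi_i$ are available in closed form.

We have $1-\pi_i\le\min\{1,\ln(1/\pi_i)\}$ and $1+\ln(2d\lambda)\le\frac32\lambda$. Equations (4) and (16) then give

$$(1-1/\lambda)\Phi\le-\Lambda(F)\le\Phi,\qquad -E_PF\le\tfrac32\lambda d\,\Phi. \tag{17}$$

Jensen's inequality gives $-\varphi(t)\le-E_PF$. Since $F\le0$ and $t/h\le1$, we also have $-\varphi(t)\le-h\Lambda(F)/t$. Lemma 2 and (17) now yield

$$(1-1/\lambda)\Phi\le-EW\le h\Phi\int_0^1\min\{\tfrac32\lambda d,\,1/t\}\,dt+\delta M=h\Phi\big(1+\ln(\tfrac32\lambda d)\big)+\delta M. \tag{18}$$

Take $M=1+\sum_i\ln(1/\ell_i)$ and $\delta=\epsilon/(6M)$. Each $\pi_i$ is at least the probability that some single path is open, so $M$ is polynomial in $N$.

By Hoeffding's inequality, the average of $-W$ over $O((M/\epsilon)^2\ln(1/\beta))$ forward trajectories is a number $X$ within $\epsilon/6$ of $-EW$, except with probability $\beta/2$. Polynomial precision suffices for the coin flips and the arithmetic. Put

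$$B=\frac{\lambda}{\lambda-1}\Big(X+\frac\epsilon6\Big).$$

Since $\ln(\frac32\lambda)\le(\lambda-1)\ln3$,

$$\frac{\lambda}{\lambda-1}\big(1+\ln(\tfrac32\lambda d)\big)\le2+\ln d+\ln(\tfrac32\lambda)+\ln3\le\ln d+\ln\lambda+4.$$

Also $\lambda/(\lambda-1)\le2$. Hence (18) gives $\Phi\le B\le R\Phi+\epsilon$, and

$$L=P_0e^{-B},\qquad U=P_0e^{-(B-\epsilon)_+/R}$$

satisfy (1). The running time follows from Lemma 2. ∎

### 2.4 DETERMINISTIC BOUNDS FOR TWO-LEVEL NETWORK

In diagnosis, a positive finding is typically an event that was unlikely in advance. For two-level networks this removes the need for sampling.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For a two-level noisy-OR network and evidence such that $\pi_i\le\pi\le1/2$ for every $i$, a deterministic polynomial-time algorithm returns bounds satisfying (1) with $\epsilon=0$ and*

$$R=\Big(1+C\,\frac{\ln\ln(d+2)}{\ln(1/\pi)}\Big)\ln d+C. \tag{19}$$

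Here the hidden variables are independent, with priors $p_j$ that we may take to lie in $(0,1)$. Use $\ell_i=\pi_i/d$ in (15) and put $u_i=(1-\ell_i)(1-w_i)$. The product expansion of Jaakkola and Jordan (1996) reads $-\ln(1-u)=\sum_{k\ge0}\ln(1+u^{2^k})$. As $z/2\le\ln(1+z)\le z$ on $[0,1]$, it gives

$$-F\le\sum_i\sum_{k\ge0}u_i^{2^k}\le-2F. \tag{20}$$

For $x\ge0$, let $E_x$ denote expectation under the factorized distribution with $\Pr(S_j=0)=(1-p_j)e^{-x_j}$. Under it, $S_j$ indicates that a Poisson variable of mean $\alpha_j+x_j$ is nonzero, where $\alpha_j=-\ln(1-p_j)\ge p_j$. The divergence of $S_j$ from its prior is at most the divergence between the Poisson laws, which is

$$(\alpha_j+x_j)\ln(1+x_j/\alpha_j)-x_j\le x_j\ln(1+x_j/p_j).$$

The mean field inequality and (20) thus give

$$-\Lambda(F)\le J(x):=\sum_jx_j\ln(1+x_j/p_j)+\sum_i\sum_{k\ge0}E_xu_i^{2^k}. \tag{21}$$

The function $J$ is convex. Its first sum is convex by differentiation, and each term of the second is a product of log-convex factors:

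$$E_xu_i^{l}=\big[(1-\ell_i)(1-q_{i0})\big]^{l}\prod_j\Big[(1-q_{ij})^l+\big(1-(1-q_{ij})^l\big)(1-p_j)e^{-x_j}\Big].$$

Since $u_i^{2^k}\le\exp(-2^k\ell_i)$, polynomially many terms evaluate $J$ to any polynomial number of bits. The ellipsoid method (Grötschel et al., 1988) therefore finds, in polynomial time, a number $J^*$ between $\min J$ and $\min J+1/2$, where the minimum is over $[0,1+10\ln d]^n$.

Put $B=J^*+\sigma/d$. Equations (16) and (21) give $B\ge\Phi$. Equation (4) and $\Phi\ge\ln2$ give $B\le\min J+2\Phi$. Appendix B shows that the latter is at most $R\Phi$. The bounds $L=P_0e^{-B}$ and $U=P_0e^{-B/R}$ then prove Theorem 2.

### 2.5 LIMITS ON THE ACCURACY

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves (1) with $\epsilon=1$ and probability $2/3$ in either of these cases:*

*(i) two-level noisy-OR networks with $R=\ln d-C'\ln\ln d$, where $C'$ is an absolute constant and $d$ is any sufficiently large fixed number;*

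*(ii) noisy-OR networks with $h=2$, unrestricted evidence, and $R$ any fixed power of the logarithm of the number of nodes.*

*Proof.* Equation (1) places $-\ln L$ between $-\ln P(\mathcal E)$ and $-R\ln P(\mathcal E)+1$.

(i) The optimum of set cover with sets of size at most $d$ is NP-hard to approximate within $\ln d-O(\ln\ln d)$ (Trevisan, 2001). Given $n$ sets, introduce one hidden variable of prior $2^{-K}$ per set, with $K=n+2$. For each element, introduce a positive finding equal to the OR of the sets containing it. Then

$$K\cdot\mathrm{opt}-n\le-\log_2P(\mathcal E)\le K\cdot\mathrm{opt}.$$

So $(n-\log_2L)/K$ lies between $\mathrm{opt}$ and $(R+1)\,\mathrm{opt}$.

(ii) In red-blue set cover, one selects from $n$ sets so as to cover all blue elements and as few red elements as possible. For each fixed $\gamma>0$, the optimum is NP-hard to approximate within $2^{\log^{1-\gamma}n}$, even when every set has three elements (Carr et al., 2000). We may assume $\mathrm{opt}\ge1$.

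Give each set a hidden variable of prior $1/2$. Represent each blue element by a positive finding as in (i). Represent each red element by a hidden OR of its sets, with one child that has link probability $1-2^{-n}$ and is observed to be off. All leaks below the top level are zero. A selection covering the blue elements and $k$ red elements contributes $2^{-n-nk}$ to the likelihood, so

$$n\cdot\mathrm{opt}\le-\log_2P(\mathcal E)\le n(\mathrm{opt}+1).$$

Hence $-\log_2L/n$ approximates the optimum within $2R+2$. The network has $O(n)$ nodes, which completes the reduction. ∎

The findings in (i) have exponentially small prior probability. Thus the leading term in Theorem 2 is also optimal for very rare findings.

## 3 SIGMOID BELIEF NETWORKS

Consider a two-level sigmoid network. After substituting the observed values, the likelihood has the form (3) with

$$w_i=g\Big(c_i+\sum_ja_{ij}S_j\Big),\qquad a_{ij}=(2S_i-1)\theta_{ij}.$$

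The index $i$ now ranges over findings of both kinds, and $c_i$ accounts for the bias and the observed parents. We call the problem *sign-consistent* if, for each hidden $j$, the numbers $a_{ij}$ are all nonnegative or all nonpositive. Let $d\ge1$ bound the number of observed children of a hidden variable. Let $\Theta$ bound $|c_i|+\sum_j|a_{ij}|$.

**Theorem 4.** *For sign-consistent two-level sigmoid problems, a randomized algorithm achieves (1) with probability at least $1-\beta$ and $R=1+\ln(d(2+\Theta))$, in time polynomial in $N$, $\Theta$, $1/\epsilon$ and $\ln(1/\beta)$.*

*Proof.* After replacing some $S_j$ by $1-S_j$, all $a_{ij}$ are nonnegative. Since $\ln g$ is increasing and concave, $F=\sum_i\ln w_i$ is nondecreasing and submodular. Moreover $0\le-\ln w_i\le1+\Theta$.

The inequality $z\le(1+z)(1-e^{-z})$ for $z\ge0$ gives $-\ln w_i\le(2+\Theta)(1-w_i)$. The proof of (4) applies unchanged, so $-E_PF\le(2+\Theta)d\,\Phi$. Apply Lemma 2 with $h=1$ and $M=m(1+\Theta)$. The calculation in (18) gives

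$$\Phi\le-EW\le R\Phi+\delta M.$$

We estimate $EW$ and form $L$ and $U$ as in section 2.3, without the factor $\lambda/(\lambda-1)$. ∎

Sign consistency cannot be dropped. Given a 3-CNF formula with $n$ variables and $m$ clauses, take uniform hidden variables. For each clause, take a positive finding with input $K(2z-1)$, where $z$ counts its true literals. If the formula is satisfiable, then $P(\mathcal E)\ge2^{-n-m}$; otherwise $P(\mathcal E)\le e^{-K}$. Choosing $K$ to be a large power of $n+m$ excludes every ratio polynomial in the number of nodes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4 DISCUSSION AND FUTURE WORK

For two-level noisy-OR networks, the best ratio achievable in randomized polynomial time is $\ln d\pm O(\ln\ln d)$, provided $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A logarithmic ratio persists at every fixed depth when the evidence is admissible. These guarantees concern log-likelihoods in the worst case. They do not imply narrow intervals for posterior probabilities, and we have neither optimized the running times nor tested the algorithms numerically.

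Two questions remain open. The first is whether sampling can be avoided outside the setting of Theorem 2. With deterministic links, $1-P(\mathcal E)$ can be the probability of an arbitrary monotone DNF formula, so this question is tied to deterministic approximate DNF counting. The second concerns the dependence on depth. Networks with very small link probabilities encode directed Steiner tree problems. The nearly log-squared hardness of those problems (Halperin & Krauthgamer, 2003) suggests that the ratio must grow with $h$, but we have not shown that linear growth is necessary.

## A LEAK TRANSFORMATION

We use two inequalities for nonnegative functions $f_i$ of independent variables.

- If all the $f_i$ are nondecreasing, then $E\prod_if_i\ge\prod_iEf_i$ (Harris, 1960).
- If each variable affects at most $d$ of the $f_i$, then $E\prod_if_i\le\prod_i(Ef_i^d)^{1/d}$ (Finner, 1992).

Each $w_i$ is a nondecreasing function of the edge states, and an edge affects only the findings below its head. Since $w_i^d\le w_i$, the two inequalities give (4).

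To check the properties of (15), write $F=-\sum_i\sum_{l\ge1}u_i^l/l$, where

$$u_i(A)=(1-\ell_i)(1-q_{i0})\prod_{j\in A\cap\mathrm{pa}[i]}(1-q_{ij}).$$

Adding a parent $j\notin A$ lowers $u_i^l$ by $(1-(1-q_{ij})^l)\,u_i(A)^l$. This amount is nonnegative and nonincreasing in $A$. So $F$ is nondecreasing and submodular.

For (16), the inequality $-\Lambda(F)\le\Phi$ is immediate. For any set $I$ of findings, Harris's inequality gives $e^{-\Phi}\ge\prod_{i\in I}\pi_i\cdot E\prod_{i\notin I}w_i$. Expanding the product in $e^F$, we find

$$e^{\Lambda(F)}=\sum_I\prod_{i\in I}\ell_i\prod_{i\notin I}(1-\ell_i)\;E\prod_{i\notin I}w_i\le e^{-\Phi}\prod_i\Big(1+\frac{\ell_i(1-\pi_i)}{\pi_i}\Big)\le e^{-\Phi+\sigma/c}.$$

Finally, $-\ln(\ell+(1-\ell)w)$ is convex in $w\in[0,1]$, so it lies below its chord $(1-w)\ln(1/\ell)$. This gives the bound on $-E_PF$.

## B ACCURACY OF THE CONVEX BOUND

We bound $\min J$ by evaluating $J$ at a point built from the true posterior. The algorithm does not need to know this point. Put

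$$b=\tfrac16\ln(1/\pi)\ge\tfrac19,\qquad\gamma=1-e^{-b},\qquad a_i=-\ln(1-\pi_i).$$

Since $1-\pi_i\le\prod_j(1-p_jq_{ij})$ and $\pi_i\le\pi\le1/2$,

$$\sum_jp_jq_{ij}\le a_i,\qquad\pi_i\le a_i\le(2\ln2)\pi_i\le e^{-3b}.$$

*A larger leak.* Let $\rho_i=a_i^{1/3}$, $f_i=-\ln(\rho_i+(1-\rho_i)w_i)$ and $f=\sum_if_i$. With $T=3+\ln(2d)/b$, we have $\rho_i^T\le a_i/(2d)\le\ell_i$. Jensen's inequality gives $(w+(1-w)\rho)^T\le w+(1-w)\rho^T$, and so $-F\le Tf$. By (20), the double sum in $J$ is at most $2T\,E_xf$.

Let $\partial_j(s)\ge0$ be the decrease in $f$ when $s_j$ is set to one. Finding $i$ contributes to it at most

$$\ln\big(1+q_{ij}(e^{f_i}-1)\big)\le q_{ij}f_ie^{f_i}\le q_{ij}f_i/\rho_i.$$

Therefore

$$\sum_jp_j\partial_j(s)\le\sum_ia_i^{2/3}f_i(s)\le e^{-2b}f(s). \tag{22}$$

*The point.* Let $\nu$ be the posterior on the hidden variables, with marginals $\nu_j$, and put $k_j=\mathrm{kl}(\nu_j\|p_j)$. We have

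$$\Phi=\mathrm{KL}(\nu\|P)+E_\nu\Big[-\sum_i\ln w_i\Big].$$

Both terms are nonnegative and $P$ is a product distribution, so $\sum_jk_j\le\Phi$ and $E_\nu f\le\Phi$. Set $v_j=\nu_j$ if $\nu_j\ge e^bp_j$, and $v_j=0$ otherwise. We take $x=\tau v$, where $\tau=(\ln d)/\gamma\le10\ln d$.

*The double sum.* Since $-f$ is nondecreasing and submodular, $f(s)-f(s')\le\sum_js'_j\partial_j(s)$ for all $s,s'$. Averaging over $s'\sim\nu$ and using (22),

$$f(s)-\Phi\le\sum_jv_j\partial_j(s)+e^{-b}f(s).$$

Hence $D(t)=E_{tv}f$ satisfies

$$D'(t)=-\sum_jv_jE_{tv}\partial_j\le\Phi-\gamma D(t).$$

Also $D(0)\le\sum_i\ln(1/\rho_i)\le\sigma/3\le d\Phi/3$. It follows that $D(\tau)\le\Phi/\gamma+\Phi/3\le2\Phi/\gamma$. The double sum in $J(\tau v)$ is thus at most $4T\Phi/\gamma$.

*The first sum.* Suppose $v_j>0$, and put $z_j=\nu_j/p_j\ge e^b$. Then

$$k_j\ge\nu_j(\ln z_j-1+1/z_j)\ge\nu_j(b-\gamma).$$

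This gives both $\nu_j\le k_j/(b-\gamma)$ and $\nu_j\ln z_j\le k_j+\nu_j$. The $j$th term of the first sum is at most $\tau\nu_j(\ln(1+\tau)+\ln z_j)$. Adding the two sums, we obtain

$$\frac{J(\tau v)}{\Phi}\le\tau\Big(1+\frac{1+\ln(1+\tau)}{b-\gamma}\Big)+\frac{4T}{\gamma}.$$

For $b\ge1/9$ we have $1/\gamma\le1+1/b$ and $b-\gamma\ge b/20$. The right side is therefore at most

$$\Big(1+O\Big(\frac{\ln\ln(d+2)}{b}\Big)\Big)\ln d+O(1),$$

with absolute constants. This establishes (19).

## C WORST CASES FOR THE VARIATIONAL BOUNDS

Both examples below are easy for exact methods. Their purpose is to show that the variational bounds carry no ratio guarantee, even for $d=1$.

For the upper bound, take one hidden variable of prior $p$ and one positive finding with link probability $1-1/e$ and no leak. The likelihood is at most $p$. The bound of Jaakkola and Jordan (1996, eq. 31) is

$$\min_{\xi\ge0}\frac{\xi^\xi}{(1+\xi)^{1+\xi}}\,(1-p+pe^\xi)\ge\min_{\xi\ge0}\frac{\max\{1,pe^\xi\}}{e(1+\xi)}\ge\frac1{2e(1+\ln(1/p))}.$$

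The last step follows by considering $\xi$ below and above $2\ln(1/p)$. As $p\to0$, the ratio of the logarithms diverges.

For the lower bound, take $m=2^k$ positive findings, each the OR of its own $k\ge1$ parents of prior $1/2$. The likelihood is $(1-2^{-k})^m\ge1/4$. A factorized distribution yields a nonzero bound only if it turns on some parent of each finding with certainty. The mean field bound is therefore at most $2^{-m}$.
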